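# Set Membership Estimation for Reinforcement Learning: Minimax Logarithmic Regret under Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret guarantees for reinforcement learning in stochastic systems usually grow like $\sqrt T$, unless the problem has a suboptimality gap or is persistently excited. This paper shows that neither condition is needed when the disturbance is bounded and its density has a sharp edge. We consider nonlinear systems that are linear in $d$ unknown parameters, with arbitrary bounded rewards and adversarially chosen tasks. For uniform noise on any convex body, we give an optimistic algorithm based on set membership estimation whose regret is $O((\sqrt d+\log\log T)\,d\log T)$. The episode length and the state dimension enter only inside logarithms. We prove a lower bound of order $d^{3/2}\log T$ for every convex body. The upper bound extends to other sharp-edged densities and to control without resets. When the density is unknown, learning the dynamics adds only a logarithmic term to the full-information regret bound.

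## I. Introduction

Model-based reinforcement learning (RL) studies how to control a system while learning its dynamics. A common model in robotics and adaptive control is
$$s_{h+1}=f(s_h,a_h)+X(s_h,a_h)\theta_*+\eta_h .$$
Here $s_h\in\mathbb R^n$ is the state, $a_h$ is the action, $f$ and $X$ are known nonlinear maps, $\theta_*\in\mathbb R^d$ is unknown, and $\eta_h$ is noise.

Algorithms based on optimism in the face of uncertainty (OFU) achieve regret $\tilde O(\sqrt T)$ over $T$ episodes in this and related models [2]–[4]. Logarithmic regret is known under additional structure, such as a gap between optimal and suboptimal actions [5], deterministic transitions [4], [6], or an optimal policy that provides persistent excitation (PE) [7]. Noisy control problems with continuous actions often have none of these.

They do often have bounded disturbances. Set membership estimation (SME) uses this by discarding every parameter that cannot explain the data with admissible noise. Xu and Li [1] recently proved that optimism over the membership set has regret $O(d^3\log T)$ in linear contextual bandits, with no gap and no PE. They left open both the correct dependence on $d$ and the extension to RL.

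There are two obstacles. First, the argument of [1] waits for the noise to fall within $\epsilon$ of a prescribed supporting hyperplane. For uniform noise on a ball in $\mathbb R^n$, this has probability of order only $\epsilon^{(n+1)/2}$. Second, the width of a convex set can exceed its average spread by a factor of order $d$. Optimism pays for the width, while the usual measure of progress is the spread.

**Our Contributions.** We settle both questions, up to a $\log\log T$ term.

1. We give an algorithm with regret $O((\sqrt d+\log\log T)\,d\log T)$ at fixed confidence (Theorem 1). It needs no gap, no PE, and no continuity of the rewards or features.
2. We show that order $d^{3/2}\log T$ is necessary for uniform noise on every convex body in every dimension (Theorem 2).
3. We obtain logarithmic regret on a single trajectory (Theorem 3), guarantees that do not use the noise density (Theorem 4), and polylogarithmic regret for unknown analytic dynamics (Corollary 1).

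The main new tool is Lemma 1. It shows that the expected drop in log-volume of the membership set grows *quadratically* with the prediction error of its centroid. Past centroids are therefore accurate enough to serve as regression labels, and the resulting ellipsoid cuts off the long corners of the membership set.

**Related Work.** Finite-sample rates for SME under excitation conditions appear in [8]–[10]. Fast estimation for densities with jumps is classical [11]. The paper [12] bounds the number of control mistakes under adversarial noise, given controllers with a robustness margin.

We borrow several devices. Regressing on an online learner's predictions is the online-to-confidence-set conversion of [13]. The determinant potential and rare updates follow [14], and regression weights that depend on the current uncertainty appear in [15]. Theorem 3 uses optimism under a span constraint [16]. Theorem 4 replays recovered disturbances, as in hindsight learning [17].

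## II. Problem Formulation

We write $|\cdot|$ for the Euclidean norm, $|z|_A=\sqrt{z^\top Az}$, $a\wedge b=\min\{a,b\}$, and $\mathrm{TV}$ for total variation distance. The letters $c,C$ denote positive absolute constants.

### A. Reinforcement Learning Formulation

There are $T$ episodes of $H$ steps each. Before episode $t$, an adversary who may know $\theta_*$ and the past reveals a *task*. A task consists of an initial state, an action set, maps $f_h$ and $X_h$ with values in $\mathbb R^n$ and $\mathbb R^{n\times d}$, and a reward function $r$ from trajectories to $[0,1]$. The agent chooses a policy $\pi_t$ and observes the states
$$s_{h+1}=f_h(s_h,a_h)+X_h(s_h,a_h)\theta_*+\eta_h,\qquad h=1,\dots,H. \tag{1}$$

Let $P^\pi_\theta$ be the law of the trajectory in the current task under parameter $\theta$ and policy $\pi$. Let $V_t(\theta,\pi)$ be the corresponding expected reward. The regret is
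$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_\pi V_t(\theta_*,\pi)-V_t(\theta_*,\pi_t)\Big),$$
where the maximum is over all history-dependent policies. As usual, we assume that maps are measurable and that maximizers exist and can be selected measurably.

### B. Application Examples

**Example 1 (Motion planning).** Many discretized mechanical systems are nonlinear in the state and linear in suitable physical parameters. The reward can be the indicator of reaching a target without a collision. The target and obstacles may change in each episode.

**Example 2 (Linear contextual bandits).** Take $n=H=1$, let $X_1(s,a)$ be the context of arm $a$, and let the reward be the next state, rescaled to $[0,1]$. This is the model of [1].

### C. Assumptions

**Assumption 1 (Bounded Noise).** The disturbances are i.i.d., independent of the past, and have a density supported on a known convex body $\mathbb W\subset\mathbb R^n$.

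**Assumption 2 (Sharp Edge).** There are a known norm $\|\cdot\|$ on $\mathbb R^n$ and a known $c_0\in(0,1]$ such that, for all $v$,
$$\mathbb P(\eta+v\notin\mathbb W)\ge c_0(1\wedge\|v\|),\qquad \mathrm{TV}(\eta,\eta+v)\le\|v\|.$$

The first inequality is a vector form of the tight-bound assumption in [1]. The second controls discontinuous rewards. It also implies
$$\mathbb P(\eta+v\notin\mathbb W)\le\|v\|. \tag{2}$$
We assume known bounds $|\theta_*|\le\theta_{\max}$ and $\|X_h(s,a)u\|\le x_{\max}|u|$ for all $u\in\mathbb R^d$.

**Proposition 1.** *Assumption 2 holds in the following cases.*

*(a) For uniform noise on any convex body, with $c_0=1-1/e$ and*
$$\|v\|_{\mathbb W}=|v|\,\mathrm{Vol}_{n-1}(\mathrm{Proj}_{v^\perp}\mathbb W)/\mathrm{Vol}(\mathbb W).$$

*(b) For any density that is positive and Lipschitz on $\mathbb W$, with some $c_0>0$.*

*(c) For independent coordinates that each satisfy it with constant $c_0$, with constant $(1-1/e)c_0$.*

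Thus $c_0$ does not depend on $n$ for uniform noise or for i.i.d. truncated Gaussian coordinates.

### D. Preliminaries: SME and Standard Inequalities

Number the steps consecutively as $i=1,\dots,N$, with $N=TH$. After subtracting $f_h$, step $i$ gives an observation $y_i=X_i\theta_*+\eta_i$. Let $\mathbb E_i$ denote expectation given everything before $\eta_i$, including $X_i$. The membership sets and their log-volume drop are
$$\Theta_0=\{\theta:|\theta|\le\theta_{\max}\},\quad \Theta_i=\{\theta\in\Theta_{i-1}:y_i-X_i\theta\in\mathbb W\},\quad \Phi_i=\log\frac{\mathrm{Vol}(\Theta_0)}{\mathrm{Vol}(\Theta_i)} .$$
These sets are convex and contain $\theta_*$. They have positive volume almost surely (Appendix C).

We use the following facts. The first three can be found in [18, Chapters 1–2].

* **(F1) Prékopa.** Affine images of the uniform law on a convex body are log-concave. A real log-concave variable has a log-concave distribution function.
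* **(F2) Grünbaum.** A centered real log-concave variable $\zeta$ satisfies $\mathbb P(\zeta\le0)\ge1/e$.
* **(F3) Borell.** A log-concave vector $Y$ satisfies $\mathbb E\|Y\|^2\le C(\mathbb E\|Y\|)^2$ for every norm.
* **(F4) Brascamp–Lieb [19].** The law $\mathcal N(\mu,\Delta^2I)$, conditioned on a convex set of positive volume, has covariance at most $\Delta^2I$.
* **(F5)** Let $S$ be a finite sum of adapted $[0,1]$-valued variables, and let $\bar S$ be the sum of their conditional means. Each of the bounds $\bar S\le2S+2\log(1/\delta)$ and $S\le2\bar S+2\log(1/\delta)$ holds with probability at least $1-\delta$.

Fact (F5) follows from Markov's inequality, since $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$ and $\mathbb Ee^{Y}\le e^{2\mathbb EY}$ for $Y\in[0,1]$.

## III. Algorithm Design & Regret Guarantee

### A. Our Algorithm Design: Trimmed SME-OFU

Fix $\delta\in(0,1)$. With $c_1$ the absolute constant of Lemma 1, set
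$$\Lambda=\log\frac{24(1+Nx_{\max}\theta_{\max})}{\delta},\qquad \ell=\log\frac{6\Lambda}{\delta},\qquad K=\frac{64(\sqrt d+\ell)}{c_1c_0}.$$

The estimator maintains a nonnegative quadratic function $Q_i$. Let $V_i$ be half its Hessian, and let $E_i=\{\theta:Q_i(\theta)\le K^2\}$. Occasionally the estimator *releases* a new confidence set $\mathcal C_i$. At all other steps $\mathcal C_i=\mathcal C_{i-1}$.

**Algorithm 1 (Trimmed SME).** Set $\mathcal C_0=\Theta_0$ and $Q_0(\theta)=|\theta|^2/\theta_{\max}^2$. Steps with $X_i=0$ change nothing and are omitted from the estimator's analysis. At any other step $i$:

1. Let $m_i$ be the centroid of $\Theta_{i-1}$. Let $\rho_i$ be the average of $\|X_i(\theta-m_i)\|$ over $\theta\in\Theta_{i-1}$.
2. Choose $z_i$ to maximize $|z|_{V_{i-1}^{-1}}$ over $\{X_i^\top p:\|p\|_*\le1\}$, where $\|\cdot\|_*$ is the dual norm. Call the maximum $\omega_i$.
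3. Let $\hat y_i$ be the point of the interval $z_i^\top E_{i-1}$ nearest to $z_i^\top m_i$.
4. Set $\sigma_i=\max\{\rho_i,\omega_i,1/N\}\cdot\max\{1,K\omega_i\}$ and
$$Q_i(\theta)=Q_{i-1}(\theta)+(z_i^\top\theta-\hat y_i)^2/\sigma_i .$$
5. Observe $y_i$ and form $\Theta_i$. If $\lfloor\Phi_i/d\rfloor>\lfloor\Phi_{i-1}/d\rfloor$, replace $Q_i$ by $Q_i/2$.
6. Set $q_i=\omega_i^2/\sigma_i$. If the $q$'s since the last release sum to at least $1$, release $\mathcal C_i=\Theta_i\cap E_i$.

If $\sqrt d+\ell\ge d$, we use a *plain mode* instead: release $\mathcal C_i=\Theta_i$ whenever $\Phi$ has grown by at least $1$ since the last release. If a required set is empty, the estimator keeps its current $\mathcal C$ forever. This does not happen on the event analyzed below.

**Algorithm 2 (Trimmed SME-OFU).** Let $\mathcal C^t$ be the confidence set at the start of episode $t$. Choose
$$(\theta_t,\pi_t)\in\arg\max_{\theta\in\mathcal C^t,\ \pi}V_t(\theta,\pi).$$
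Run $\pi_t$ and pass each transition to Algorithm 1.

**Remark 1.** Algorithm 1 does not use the noise density. Algorithm 2 needs it to evaluate $V_t$. We treat planning, centroids, volumes and the other geometric operations as exact, and make no claim about running time.

### B. Regret Guarantee

Define
$$B(N,\delta)=c_0^{-2}\,\min\{d,\ \sqrt d+\ell\}\;d\,\Lambda .$$

**Theorem 1 (Regret Bound).** *Under Assumptions 1 and 2, with probability at least $1-2\delta$, Algorithm 2 satisfies*
$$\mathrm{Reg}(T)\le C\,B(TH,\delta).$$

**Theorem 2 (Lower Bound).** *Let the noise be uniform on any convex body, with norm $\|\cdot\|_{\mathbb W}$. Let $x_{\max}=\theta_{\max}=1$, $H\ge1$ and $T\ge2\lceil d^{3/2}\rceil$. For every algorithm there are a parameter and a fixed sequence of tasks such that, with probability at least $1/100$,*
$$\mathrm{Reg}(T)\ge\frac{d^{3/2}}{2000}\left\lfloor\log_2\frac{T}{\lceil d^{3/2}\rceil}\right\rfloor .$$

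**On the dependence on $T$ and $d$.** In the setting of Theorem 2, let $H$ be at most polynomial in $T$. The minimax regret at confidence $0.995$ is then
$$\Theta(d^{3/2}\log T)\qquad\text{for }4d^2\le T\le\exp(e^{\sqrt d}),$$
uniformly over all convex bodies in all dimensions. For larger $T$ it lies between orders $d^{3/2}\log T$ and $d^2\log T$. Taking $\delta=1/T$ also gives expected regret $O(\log T)$ for fixed $d$.

**On the dependence on $H$ and $n$.** Both enter only through $\Lambda$. For $n$, note that $\|v\|_{\mathbb W}\le n|v|/(2R)$ when $\mathbb W$ contains a ball of radius $R$. The lower bound uses one step per episode. Long-horizon nonlinear control therefore has the same minimax rate as its one-step case.

**On control without resets.** Fix $f$, $X$, a stage reward $r(s,a)\in[0,1]$, and a known $D\ge1$. Call $\theta$ *admissible* if there are $J_\theta\in[0,1]$ and $u_\theta:\mathbb R^n\to[0,D]$ satisfying
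$$J_\theta+u_\theta(s)=\max_a\big\{r(s,a)+\mathbb E\,u_\theta\big(f(s,a)+X(s,a)\theta+\eta\big)\big\}. \tag{3}$$
Then $J_\theta$ is the optimal average reward under $\theta$.

**Theorem 3 (Single Trajectory).** *Suppose Assumptions 1 and 2 hold, the density is known, and $\theta_*$ is admissible. For each $N\ge2$ there is an algorithm with*
$$\mathbb E\Big[NJ_{\theta_*}-\sum_{i=1}^Nr(s_i,a_i)\Big]\le C\,D\,B(N,1/N).$$

**On the known density.** The bandit algorithm of [1] does not need the density. In RL, logarithmic regret is impossible without information about it, even if $\theta_*$ is known. Take the densities $(1\pm\epsilon y)/2$ on $[-1,1]$, and reward a correct guess of the sign of the next disturbance. With $\epsilon=cT^{-1/2}$, the standard two-point argument gives regret $\Omega(\sqrt T)$. The next theorem shows that the cost of the unknown *dynamics* remains logarithmic.

Let $\underline V_t(\theta,\pi)$ be the infimum of the reward over all disturbance sequences in $\mathbb W^H$. This is the objective of robust control.

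**Theorem 4 (Unknown Density).** *Under Assumptions 1 and 2, each of the following is achieved by an algorithm that does not know the density.*

*(a) With probability at least $1-3\delta$, the realized reward is at least $\max_\pi\underline V_t(\theta_*,\pi)$ in all but $C\,B(TH,\delta)$ episodes.*

*(b) Given $T\ge2$ and a finite class $\Pi$ of task-dependent policies, for every $\pi\in\Pi$,*
$$\mathbb E\sum_{t=1}^T\big(V_t(\theta_*,\pi)-V_t(\theta_*,\pi_t)\big)\le3\sqrt{T\log|\Pi|}+C\,B(TH,1/T).$$

**On the linear parameterization.** For analytic dynamics, a finite set of features need not be given.

**Corollary 1.** *Let $s_{h+1}=F(\phi_h(s_h,a_h))+\eta_h$, where the known maps $\phi_h$ take values in $[-1,1]^k$. Suppose the unknown $F$ extends holomorphically, with a known bound, to a known complex neighborhood of the cube. Suppose the noise has a known density satisfying Assumptions 1 and 2. Then some algorithm has regret $O(\log^{3k/2+1}(TH))$ with probability at least $1-3\delta$. The implied constant depends on $k,n,\delta$, the noise and the analyticity bounds.*

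## IV. Proof of Theorem 1

The proof has four steps. The lemmas are proved in the Appendix. Lemmas 1–3 hold for any nonanticipating choice of actions.

**Step 1: The volume removed by one observation.** Let
$$Z_i=\Phi_i-\Phi_{i-1},\qquad \varepsilon_i=\|X_i(\theta_*-m_i)\|.$$
Thus $\varepsilon_i$ is the unknown prediction error of the centroid, while $\rho_i$ is the observable spread around it.

**Lemma 1 (Quadratic volume drop).** *There is an absolute constant $c_1\in(0,1]$ such that, for every $M\ge1$,*
$$\mathbb E_i[Z_i\wedge1]\ge c_1c_0(1\wedge\rho_i), \tag{4}$$
$$\mathbb E_i[Z_i\wedge M]\ge c_1c_0\,(1\wedge\varepsilon_i)\Big(M\wedge\frac{c_0\varepsilon_i}{\rho_i}\Big). \tag{5}$$

The two factors in (5) have separate sources. The centroid is cut off with probability of order $1\wedge\varepsilon_i$. On a constant fraction of that event, only an exponentially small tail of the set survives.

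**Step 2: Sum over time.** Epoch $j$ consists of the steps $i$ with $\lfloor\Phi_{i-1}/d\rfloor=j$. Define
$$g_i=(1\wedge\varepsilon_i)\,\big(K\wedge(\varepsilon_i/\rho_i)\big).$$

**Lemma 2 (Volume budget).** *With probability at least $1-\delta$,*
$$\Phi_N\le d\Lambda,\qquad\sum_i(1\wedge\rho_i)\le\frac{4d\Lambda}{c_1c_0},\qquad\sum_{i\in\text{epoch }j}g_i\le\frac{K^2}{16}\ \text{ for all }j. \tag{6}$$

**Step 3: Validity and total width.** For a set $\mathcal C$, let
$$w(X,\mathcal C)=\sup_{\theta,\theta'\in\mathcal C}\|X(\theta-\theta')\|.$$

**Lemma 3 (Confidence sets).** *On the event (6), every $\mathcal C_i$ contains $\theta_*$, there are at most $6d\Lambda$ releases, and*
$$\sum_i\big(1\wedge w(X_i,\mathcal C_{i-1})\big)\le C\,B(N,\delta).$$

**Step 4: From widths to regret.**

**Lemma 4 (Coupling).** *For every task, policy and pair of parameters,*
$$\mathrm{TV}(P^\pi_\theta,P^\pi_{\theta'})\le2\,\mathbb E^\pi_\theta\Big[1\wedge\sum_{h=1}^H\|X_h(s_h,a_h)(\theta-\theta')\|\Big].$$

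For a trajectory in episode $t$, define
$$\beta_t=1\wedge\sum_{h=1}^Hw\big(X_h(s_h,a_h),\mathcal C^t\big),\qquad b_t(\pi)=\mathbb E^\pi_{\theta_*}\beta_t .$$
In an episode with no release, the realized $\beta_t$ is at most that episode's share of the sum in Lemma 3. In any other episode, $\beta_t\le1$. So on the event (6),
$$\sum_t\beta_t\le C\,B(N,\delta). \tag{7}$$
The conditional mean of $\beta_t$ at the start of the episode is $b_t(\pi_t)$. By (F5), with probability at least $1-2\delta$, both (6) and the following bound hold:
$$\sum_tb_t(\pi_t)\le C\,B(N,\delta). \tag{8}$$

On this event $\theta_*\in\mathcal C^t$ for all $t$. Optimism and Lemma 4 give
$$\max_\pi V_t(\theta_*,\pi)-V_t(\theta_*,\pi_t)\le V_t(\theta_t,\pi_t)-V_t(\theta_*,\pi_t)\le2b_t(\pi_t).$$
Summing over $t$ proves Theorem 1. ∎

## V. Conclusion

Bounded noise with a sharp edge permits logarithmic regret in nonlinear RL without gaps or excitation. For uniform noise on any convex body, the minimax rate is $d^{3/2}\log T$, up to an additive $d\log T\log\log T$ term. Open directions include removing that term, deciding whether optimism over the untrimmed membership set attains the same rate, treating an unknown set $\mathbb W$, and evaluating approximate implementations numerically.

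## Appendix

**List of Contents.** Appendix A proves Proposition 1. Appendices B–E prove Lemmas 1–4. Appendices F–H prove Theorems 2–4, and Appendix I proves Corollary 1.

### A. Proof of Proposition 1

(a) By Cauchy's projection formula,
$$\|v\|_{\mathbb W}=\frac1{2\mathrm{Vol}(\mathbb W)}\int_{\partial\mathbb W}|\nu^\top v|,$$
where $\nu$ is the outer unit normal. This is a norm.

Fix $v$ with $\|v\|_{\mathbb W}=1$, and let $L$ be the length of the interval $\{u:\eta+uv\in\mathbb W\}$. Given the line $\eta+\mathbb Rv$, the point $\eta$ is uniform on its chord. Fubini's theorem gives $\mathbb E[1/L]=\|v\|_{\mathbb W}=1$. For $u\ge0$,
$$\tau(u):=\mathbb P(\eta+uv\notin\mathbb W)=\mathrm{TV}(\eta,\eta+uv)=\mathbb E[1\wedge(u/L)].$$
Hence $\tau$ is concave, $\tau(u)\le u$, and $\tau'(0+)=1$. The function
$$1-\tau(u)=\mathrm{Vol}(\mathbb W\cap(\mathbb W-uv))/\mathrm{Vol}(\mathbb W)$$
is log-concave by the Brunn–Minkowski inequality. Its logarithm lies below its tangent at $0$, so
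$$1-e^{-u}\le\tau(u)\le u. \tag{9}$$
Finally, $1-e^{-u}\ge(1-1/e)(1\wedge u)$.

(b) The density is at least $a/\mathrm{Vol}(\mathbb W)$ for some $a>0$. Its extension by zero has bounded variation, so $\mathrm{TV}(\eta,\eta+v)\le b\|v\|_{\mathbb W}$ for some $b\ge1$. Use the norm $b\|\cdot\|_{\mathbb W}$ and $c_0=(1-1/e)a/b$.

(c) Use the sum of the coordinate norms. Total variation is subadditive over products. By independence, the exit probability is at least
$$1-e^{-c_0(1\wedge\|v\|)}\ge(1-1/e)c_0(1\wedge\|v\|).\qquad∎$$

### B. Proof of Lemma 1

Condition on the past and drop the index $i$. Let $\theta$ be uniform on $\Theta_{i-1}$ and independent of $\eta$. Put
$$\gamma=X(\theta_*-m),\qquad\xi=X(m-\theta).$$
Then $\xi$ is centered and log-concave, $\mathbb E\|\xi\|=\rho>0$, $\|\gamma\|=\varepsilon$, and
$$e^{-Z}=\mathbb P(\eta+\gamma+\xi\in\mathbb W\mid\eta).$$

*A linear bound.* Let $\kappa=\mathbb E\|\gamma+\xi\|$. Jensen's inequality gives $\varepsilon\le\kappa$, and then $\rho\le\kappa+\varepsilon\le2\kappa$. By (F3) and the Paley–Zygmund inequality, $\mathbb P(\|\gamma+\xi\|\ge\kappa/2)\ge c$. Since $Z\wedge1\ge1-e^{-Z}$, Assumption 2 gives
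$$\mathbb E[Z\wedge1]\ge\mathbb P(\eta+\gamma+\xi\notin\mathbb W)\ge c_0\,\mathbb E[1\wedge\|\gamma+\xi\|]\ge cc_0\big(1\wedge\max\{\varepsilon,\rho\}\big).$$
This proves (4). It also proves (5) when $c_0\varepsilon/\rho\le32$, after reducing the constant.

*The quadratic bound.* Now suppose $b:=c_0\varepsilon/(32\rho)>1$. Set
$$R=\max\{2,\varepsilon\},\qquad a=\varepsilon/R=1\wedge(\varepsilon/2),\qquad k=\frac{c_0a}{16\rho},$$
so that $kR/2=b$. Consider two events determined by $\eta$:
$$A=\{\eta+\gamma/R\notin\mathbb W\},\qquad A'=\big\{\mathbb P(\eta-k\xi\notin\mathbb W\mid\eta)>e^{-2}\big\}.$$
Assumption 2 gives $\mathbb P(A)\ge c_0a$. Markov's inequality and (2) give $\mathbb P(A')\le e^2k\rho\le c_0a/2$. Therefore
$$\mathbb P(A\setminus A')\ge c_0a/2\ge c_0(1\wedge\varepsilon)/4. \tag{10}$$

Fix $\eta\in\mathbb W$ for which $A\setminus A'$ occurs. Strictly separate $\eta+\gamma/R$ from $\mathbb W$ by a vector $p$. Since $\eta\in\mathbb W$, we have $p^\top\gamma>0$. We can therefore scale $p$ so that
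$$p^\top\gamma=R,\qquad p^\top(y-\eta)<1\ \text{ for all }y\in\mathbb W .$$
Let $\zeta=p^\top\xi$ and $G(x)=\mathbb P(\zeta\le-x)$, with $\eta$ held fixed. The function $G$ is log-concave by (F1), and it has three further properties.

* By (F2), $G(0)\ge e^{-1}$.
* If $\zeta\le-1/k$, then $\eta-k\xi\notin\mathbb W$. Since $A'$ fails, $G(1/k)\le e^{-2}$.
* If $\eta+\gamma+\xi\in\mathbb W$, then $\zeta<1-R\le-R/2$. Hence $e^{-Z}\le G(R/2)=G(b/k)$.

Log-concavity gives $G(1/k)\ge G(0)^{1-1/b}G(b/k)^{1/b}$. Thus
$$G(b/k)\le e^{-2b}e^{b-1}\le e^{-b},$$
and $Z\ge b$ on $A\setminus A'$. With (10), this yields
$$\mathbb E[Z\wedge M]\ge\frac{c_0}{128}(1\wedge\varepsilon)\Big(M\wedge\frac{c_0\varepsilon}\rho\Big).\qquad∎$$

### C. Proof of Lemma 2

*First bound.* For $\lambda\in(0,1)$, let $\Theta'=\theta_*+\lambda(\Theta_0-\theta_*)\subseteq\Theta_0$. By (2) and a union bound, each fixed point of $\Theta'$ is removed by step $N$ with probability at most $2\lambda Nx_{\max}\theta_{\max}$. By Fubini's theorem and Markov's inequality, at least half the volume of $\Theta'$ survives, except with probability $4\lambda Nx_{\max}\theta_{\max}$.

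Letting $\lambda\to0$ shows that $\mathrm{Vol}(\Theta_N)>0$ almost surely. Taking $\lambda=2e^{-\Lambda}$ shows that, except with probability $\delta/3$,
$$\Phi_N\le d\log(1/\lambda)+\log2\le d\Lambda .$$

*Second bound.* Apply (F5) to $Z_i\wedge1$ and use (4). Except with probability $\delta/3$,
$$c_1c_0\sum_i(1\wedge\rho_i)\le2\Phi_N+2\log(3/\delta).$$
When the first bound holds, the right side is at most $4d\Lambda$.

*Third bound.* Let $M=c_0K=(64/c_1)(\sqrt d+\ell)$, and fix $j\in\{0,\dots,\lfloor\Lambda\rfloor\}$. Whether step $i$ belongs to epoch $j$ is determined before $\eta_i$ is drawn. All steps of the epoch except the last have total $Z$ less than $d$. So the sum of $(Z_i\wedge M)/M$ over the epoch is at most $d/M+1$.

By (5), $\mathbb E_i[Z_i\wedge M]\ge c_1c_0^2g_i$. Hence (F5) gives, except with probability $e^{-\ell}=\delta/(6\Lambda)$,
$$\sum_{i\in\text{epoch }j}g_i\le\frac{2(d+M+M\ell)}{c_1c_0^2}=\frac{2K^2}{c_1}\Big(\frac d{M^2}+\frac{1+\ell}M\Big)\le\frac{K^2}{16}.$$
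There are at most $2\Lambda$ such indices $j$, and later epochs are empty when $\Phi_N\le d\Lambda$. A union bound completes the proof. ∎

### D. Proof of Lemma 3

Assume (6). We treat the trimmed mode first.

*Validity.* Suppose $\theta_*\in E_{i-1}$. Because $Q_{i-1}\ge0$, any two points of $E_{i-1}$ are within distance $2K$ in the norm $|\cdot|_{V_{i-1}}$. So the interval $z_i^\top E_{i-1}$ has length at most $2K\omega_i$, and it contains $z_i^\top\theta_*$. Projection onto it cannot increase the distance to $z_i^\top\theta_*$. Therefore
$$e_i:=|z_i^\top\theta_*-\hat y_i|\le\varepsilon_i\wedge2K\omega_i .$$
It follows that
$$\frac{e_i^2}{\sigma_i}\le\frac{e_i}{\max\{1,K\omega_i\}}\cdot\frac{e_i}{\max\{\rho_i,\omega_i\}}\le4g_i .$$

Initially $Q_0(\theta_*)\le1\le K^2/2$. Suppose $Q(\theta_*)\le K^2/2$ at the start of an epoch. Induction over its steps, using (6), shows that $Q(\theta_*)\le3K^2/4$ throughout the epoch. The halving at its end restores the bound $K^2/2$. Hence $\theta_*$ lies in every $E_i$, and so in every $\mathcal C_i$.

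*Number of releases.* We have $q_i\le1/K\le1$. The rank-one update increases $\log\det V$ by $\log(1+q_i)\ge q_i/2$. There are at most $\Lambda$ halvings, and each decreases it by $d\log2$. Since $|z_i|\le x_{\max}$ and $\sigma_i\ge1/N$,
$$V_N\preceq(\theta_{\max}^{-2}+N^2x_{\max}^2)I .$$
Consequently
$$\sum_iq_i\le2d\log(1+N^2x_{\max}^2\theta_{\max}^2)+2d\Lambda\log2\le6d\Lambda. \tag{11}$$
Each release uses at least one unit of this sum.

*Widths.* Let $k\le i-1$ be the last release time, or $0$ if there is none. The $q_l$ with $k<l<i$ sum to less than $1$, and $V_l\preceq(1+q_l)V_{l-1}$. So $V_{i-1}\preceq eV_k$. For $\theta,\theta'\in\mathcal C_{i-1}\subseteq E_k$, duality gives
$$\|X_i(\theta-\theta')\|\le\omega_i|\theta-\theta'|_{V_{i-1}}\le2\sqrt e\,K\omega_i\le4K\omega_i .$$

If $\omega_i\ge\max\{\rho_i,1/N\}$, the definition of $\sigma_i$ gives $1\wedge K\omega_i=Kq_i$. Otherwise $1\wedge K\omega_i\le K(1\wedge\rho_i)+K/N$. By (6) and (11),
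$$\sum_i\big(1\wedge w(X_i,\mathcal C_{i-1})\big)\le4K\Big(6d\Lambda+\frac{4d\Lambda}{c_1c_0}+1\Big)\le Cc_0^{-2}(\sqrt d+\ell)\,d\Lambda .$$

*Plain mode.* Validity is automatic, and there are at most $\Phi_N\le d\Lambda$ releases. Let $w=w(X_i,\mathcal C_{i-1})$. Choose $z=X_i^\top p$ with $\|p\|_*\le1$ so that the interval $z^\top\mathcal C_{i-1}$ has length $w$.

A convex body contains the cones joining any section orthogonal to $z$ to two points that maximize and minimize $z^\top\theta$. Comparing volumes shows that $z^\top\theta$ has density at most $d/w$ when $\theta$ is uniform on $\mathcal C_{i-1}$. The subset $\Theta_{i-1}$ has at least a fraction $1/e$ of that volume. For $\theta$ uniform on $\Theta_{i-1}$, the density is therefore at most $ed/w$, which implies
$$\rho_i\ge\mathbb E|z^\top(\theta-m_i)|\ge\frac w{4ed}.$$
By (6), the truncated widths sum to at most $Cd^2\Lambda/c_0$. ∎

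### E. Proof of Lemma 4

Run the two systems together, coupling their next states maximally as long as their histories agree. Let $\tau_h=\|X_h(s_h,a_h)(\theta-\theta')\|$ along the trajectory of $\theta$. The event $A_h=\{\tau_1+\dots+\tau_h\le1\}$ is determined before transition $h$.

By Assumption 2, the probability that $A_h$ holds and the systems first separate at transition $h$ is at most $\mathbb E[\tau_h\mathbf 1_{A_h}]$. These terms sum to at most $\mathbb E[1\wedge\sum_h\tau_h]$. Any other separation implies $\sum_h\tau_h>1$, and the same expectation bounds the probability of that event. ∎

### F. Proof of Theorem 2

*Tasks.* Take $v$, $L$ and $\tau$ from Appendix A. In the task with offset $\mu\in\mathbb R^d$, the actions satisfy $|a|\le1$, and
$$s_2=\big(a^\top(\theta_*-\mu)\big)v+\eta .$$
All later features are zero. The reward is $1$ if $s_2$ lies beyond the midpoint of the chord $\mathbb W\cap(s_2+\mathbb Rv)$ in direction $v$, and $0$ otherwise. Its mean is $\varphi(a^\top(\theta_*-\mu))$, where
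$$\varphi(u)=\tfrac12+\tfrac12\,\mathrm{sign}(u)\,\tau(2|u|).$$
The function $\varphi$ is nondecreasing. By concavity of $\tau$ and (9), its slope on $[-1/8,1/8]$ is at least $\frac43(\tau(1)-\tau(1/4))\ge1/2$.

*Prior.* Let
$$T_j=2^j\lceil d^{3/2}\rceil,\qquad J=\lfloor\log_2(T/T_0)\rfloor,\qquad\Delta_j=\frac d{100T_j}\quad(1\le j\le J),$$
and set $\Delta_{J+1}=0$. Starting from $\mu_1=0$, draw independent increments
$$\mu_{j+1}-\mu_j\sim\mathcal N\big(0,(\Delta_j^2-\Delta_{j+1}^2)I\big),$$
and put $\theta_*=\mu_{J+1}$. Given $\mu_1,\dots,\mu_j$, the parameter has law $\mathcal N(\mu_j,\Delta_j^2I)$.

Phase $j$ consists of the episodes in $(T_{j-1},T_j]$ and uses offset $\mu_j$. All other episodes use offset $0$. The estimates below hold for each value of the algorithm's random seed, which we fix.

*Information.* Fix $j$ and condition on $\mu_1,\dots,\mu_j$. Up to episode $T_j$, the likelihood is constant on a convex set of parameters and zero elsewhere. By (F4), the shift $u=a^\top(\theta_*-\mu)$ in any such episode has posterior variance at most $\Delta_j^2$. Let $\bar u$ be its posterior mean.

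The line $s_2+\mathbb Rv$ is independent of $\theta_*$. Given this line, the position of $s_2$ is uniform on $[u,u+L]$. Compare this law with the density
$$x\mapsto\frac{\exp\big(-\mathrm{dist}(x,[\bar u,\bar u+L])/\Delta_j\big)}{L+2\Delta_j}.$$
The Kullback–Leibler divergence is at most
$$\log\Big(1+\frac{2\Delta_j}L\Big)+\frac{(u-\bar u)^2}{2L\Delta_j}.$$
Mutual information is at most the average divergence to any fixed reference law. Since $\mathbb E[1/L]=1$, each episode reveals at most $5\Delta_j/2$ nats about $\theta_*$. The first $T_j$ episodes therefore reveal at most $d/40$ nats.

*Regret in one episode.* For $t$ in phase $j$, let
$$R_t=|\theta_*-\mu_j|-a_t^\top(\theta_*-\mu_j)\ge0 .$$
A law with mean $\mu_j+x$ has divergence at least $|x|^2/(2\Delta_j^2)$ from $\mathcal N(\mu_j,\Delta_j^2I)$. Applying this to the posterior, and then using Jensen's inequality, gives
$$\mathbb E[a_t^\top(\theta_*-\mu_j)]\le\Delta_j\sqrt{d/20}.$$
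Also $\mathbb E|\theta_*-\mu_j|\ge\Delta_j\sqrt{2d/\pi}$, by comparison with the $\ell_1$ norm. Hence
$$\mathbb ER_t\ge\tfrac12\Delta_j\sqrt d,\qquad(\mathbb ER_t^2)^{1/2}\le2\Delta_j\sqrt d .$$

Let $A_j=\{|\theta_*|\le1,\ |\theta_*-\mu_j|\le1/8\}$. Since $\Delta_1\sqrt d\le1/200$, Markov's inequality gives $\mathbb P(A_j^c)\le65/200^2<1/400$. By Cauchy–Schwarz,
$$\mathbb E[R_t\mathbf 1_{A_j}]\ge0.4\,\Delta_j\sqrt d .$$
On $A_j$, the regret of episode $t$ is at least $R_t/2$.

*Total regret.* Put
$$R=\frac12\sum_{j=1}^J\ \sum_{t\in\text{phase }j}R_t\mathbf 1_{A_j},\qquad S=\sum_{j=1}^J\frac{T_j}2\Delta_j\sqrt d=\frac{Jd^{3/2}}{200}.$$
Then $\mathrm{Reg}(T)\ge R$ and $\mathbb ER\ge S/5$. Minkowski's inequality gives $\mathbb ER^2\le S^2$. By Paley–Zygmund, $\mathbb P(R\ge S/10)\ge1/100$.

This remains true after averaging over the seed. So it holds for some fixed value of $(\mu_1,\dots,\mu_J,\theta_*)$. That value has $|\theta_*|\le1$, because otherwise $R=0$. ∎

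### G. Proof of Theorem 3

Run Algorithm 1 with $\delta=1/N$. Initially and after each release, select an admissible parameter in the confidence set with the largest $J_\theta$. If there is none, keep the previous one. Choose actions that attain the maximum in (3).

Let $\theta_i$ be the parameter used at step $i$. By (3) and Assumption 2,
$$J_{\theta_i}-r(s_i,a_i)\le\mathbb E_i[u_{\theta_i}(s_{i+1})]-u_{\theta_i}(s_i)+D\big(1\wedge\|X_i(\theta_i-\theta_*)\|\big).$$
After taking expectations, the $u$-terms telescope between releases. If $n_{\rm rel}$ is the number of releases, the expected regret is at most
$$\mathbb E\Big[\sum_i(J_{\theta_*}-J_{\theta_i})+D(1+n_{\rm rel})+D\sum_i\big(1\wedge\|X_i(\theta_i-\theta_*)\|\big)\Big].$$
On the event (6), the first sum is nonpositive, and Lemma 3 bounds the rest by $CDB(N,1/N)$. The complement has probability at most $1/N$, and there the bracket is at most $4DN$. ∎

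### H. Proof of Theorem 4

In both parts we select some $\theta_t\in\mathcal C^t$. Define the residuals of episode $t$ by
$$\hat\eta_h=s_{h+1}-f_h(s_h,a_h)-X_h(s_h,a_h)\theta_t .$$
Under $P^{\pi_t}_{\theta_t}$ they are i.i.d. copies of $\eta$. By Lemma 4, whenever $\theta_*\in\mathcal C^t$, their actual conditional law satisfies
$$\mathrm{TV}\big((\hat\eta_h)_{h\le H},(\eta_h)_{h\le H}\big)\le2b_t(\pi_t). \tag{12}$$
Bounds (7) and (8) still apply, since they did not use how the policies were chosen.

(a) Run Algorithm 2 with $\underline V_t$ in place of $V_t$. Suppose $\theta_*\in\mathcal C^t$ and all residuals lie in $\mathbb W$. Then the observed trajectory is feasible under $\theta_t$, so its reward is at least
$$\underline V_t(\theta_t,\pi_t)\ge\max_\pi\underline V_t(\theta_*,\pi).$$
By (12), some residual leaves $\mathbb W$ with conditional probability at most $2b_t(\pi_t)$. Now (8) and (F5) bound the number of such episodes.

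(b) Run Algorithm 1 with $\delta=1/T$. In episode $t$, take any $\theta_t\in\mathcal C^t$ and draw $\pi_t$ from an exponential-weights distribution $p_t$ on $\Pi$. After the episode, simulate every $\pi\in\Pi$ in the model $\theta_t$, using the residuals as disturbances. Give $\pi$ the score
$$G_t(\pi)=r+2\beta_t\in[0,3],$$
evaluated on its simulated trajectory. Exponential weights on these scores guarantees [20, Theorem 2.2] that, for every $\pi$ and every score sequence,
$$\sum_t\big(G_t(\pi)-\langle p_t,G_t\rangle\big)\le3\sqrt{(T/2)\log|\Pi|}.$$

Condition on the history just before $\pi_t$ is drawn, and suppose $\theta_*\in\mathcal C^t$. Let
$$U_t(\pi)=\mathbb E^\pi_{\theta_t}[r+2\beta_t],\qquad\bar b_t=\langle p_t,b_t\rangle .$$
Apply Lemma 4 first with its expectation under $\theta_t$ and then under $\theta_*$. This gives, respectively,
$$V_t(\theta_*,\pi)\le U_t(\pi),\qquad U_t(\pi)\le V_t(\theta_*,\pi)+8b_t(\pi).$$
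By (12), $|\mathbb EG_t(\pi)-U_t(\pi)|\le6\bar b_t$ for every $\pi$. Therefore
$$V_t(\theta_*,\pi)-\mathbb EV_t(\theta_*,\pi_t)\le\mathbb E\big[G_t(\pi)-\langle p_t,G_t\rangle\big]+20\bar b_t .$$

If $\theta_*\notin\mathcal C^t$, the same inequality holds after adding $4$ to the right side. This case has probability at most $1/T$. Finally, (7) gives
$$\mathbb E\sum_t\bar b_t=\mathbb E\sum_t\beta_t\le CB(N,1/T)+1 .$$
Summing over $t$ proves the claim. ∎

### I. Proof of Corollary 1

By Cauchy's estimates, the tensor Chebyshev coefficients of $F$ decay geometrically. Truncation at degree $O(\log(TH/\delta))$ in each variable therefore has uniform error at most $\epsilon=\delta/(TH)$ in $\|\cdot\|$. The truncated system has the form (1), with
$$d=O(\log^k(TH/\delta)),\qquad\theta_{\max}=O(1),\qquad x_{\max}=O(\sqrt d).$$

Run Algorithm 2 with these features. By Assumption 2, its runs on the true and truncated systems can be coupled to agree with probability at least $1-TH\epsilon=1-\delta$. Every policy's value differs between the two systems by at most $H\epsilon$. When the runs agree, their regrets thus differ by at most $2TH\epsilon\le2$. Theorem 1 gives the stated bound. ∎
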